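\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{When greedy $\ell_0$ penalized least squares beats exhaustive search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ordering--selection (OS) algorithm sorts predictors by their $t$ statistics and minimizes the generalized information criterion (GIC) on the resulting nested family. It is usually viewed as a cheap substitute for exhaustive minimization. We ask when it is statistically better, and answer this for independent Gaussian predictors. Suppose that there are $n$ observations and $p=n-m$ predictors, $k$ of them spurious. We give sufficient conditions for consistency of OS which, for coefficients of equal magnitude, are necessary with the same constants. In particular, its minimal penalty is that of exhaustive search multiplied by $m/(m+k)$. We also show that the smallest squared coefficient recovered by optimally tuned exhaustive GIC is of order $n^2\log p/(k+\sqrt{nm})^3$ when $\log k\asymp\log p$. Consequently, under mild growth conditions, OS needs a signal of smaller order if and only if $m=o(n)$ and $k^3=o(n^2m)$. The gain in squared signal can reach $\sqrt n/\log^3n$. Between the two thresholds OS is consistent, whereas the exhaustive $\ell_0$ path misses the true model at every value of the penalty.
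\end{abstract}

\section{Introduction}

Least squares (LS) with an $\ell_0$ penalty, that is the {\it generalized information criterion} (GIC) minimized over all subsets, is the usual benchmark for linear model selection. Its consistency has been studied by \citet{KimEtAl12}, \citet{ZhangZhang12} and \citet{ShenEtAl13}, among others, and its size-constrained version by \citet{GuoEtAl20} and \citet{RoyEtAl23}. For independent Gaussian predictors and linear sparsity, \citet[Theorem 3.1]{SuEtAl17} show that its error proportions vanish as the signal grows, in contrast to those of the Lasso. The benchmark is known to be imperfect for certain correlated designs, where cancellation of signals costs it a constant factor in signal strength \citep{JiJin12,JinEtAl14}.

For $p<n$ there are much cheaper selectors based on the $t$ statistics of the full model. One can threshold them, as in \citet{RaoWu89} and in the knock-one-out methods studied for $p$ proportional to $n$ by \citet{BaiEtAl23}. One can also sort them and minimize GIC along the resulting chain, which is the {\it ordering--selection} (OS) algorithm of \citet{ZhengLoh95}. \citet{PM13} proved nonasymptotic error bounds for OS and concluded that, for strong signals and penalties much larger than $\log p$, its error is asymptotically no worse than that of exhaustive search. Sharper bounds for a variant which uses a Lasso ordering are given by \citet{PokarowskiEtAl22}. These analyses control the selection step by union bounds which ignore how the chain was chosen. Therefore they cannot detect any benefit from the restriction of the search.

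We ask whether such a benefit exists: can greedy GIC be consistent when exhaustive GIC fails for every penalty? It can, already for independent standard Gaussian predictors and without any special arrangement of the coefficients. For example, suppose that the noise variance is one, $p=n-\sqrt n$, there are $\sqrt n$ spurious predictors, and all other coefficients have modulus $n^{-1/6}$. Then OS with the BIC penalty is consistent. With probability tending to one, no penalty makes the true model the exhaustive minimizer.

Our first result gives the consistency region of OS with exact constants (Theorem~\ref{ThOS}). Our second gives the order of the recovery threshold of exhaustive GIC throughout the range $p<n$, provided $n-p$ and the number of spurious predictors diverge (Theorem~\ref{ThE}). Together they determine which search needs the weaker signal (Corollary~\ref{CorComp}). Greediness also helps in sparse models. If $p/n$ has a limit in $(1/2,1)$, then greedy BIC is consistent once the signal suffices for ordering, although exhaustive BIC is not (Corollary~\ref{CorBIC}). The main tool is the classical normal--Wishart conjugacy, which we use to obtain exact distributions of residual sums of squares of data-dependent models.

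Section 2 defines the selectors. Section 3 studies the distance of the true model from its competitors. Section 4 states the main results and Section 5 discusses their scope. All proofs are in the Appendix.

\section{Selection algorithms}

\subsection{Linear model with Gaussian predictors}
Let
\[ y=X\beta+\varepsilon, \]
where the $n\times p$ matrix $X=[x_1,\dots,x_p]$ and the vector $\varepsilon$ have independent $N(0,1)$ entries, $\beta$ is deterministic and $p<n$. A known noise variance $\sigma^2$ is covered by measuring $\beta$ in units of $\sigma$ and penalties in units of $\sigma^2$. Let $F=\{1,\dots,p\}$, $T={\rm supp}(\beta)\neq\emptyset$ and $K=F\setminus T$. We set
\[ t=|T|,\quad k=|K|,\quad m=n-p,\quad \nu=n-t=m+k,\quad \rho^2=\frac m\nu,\quad L=1+2\log\frac n\nu, \]
and
\[ b=\min_{j\in T}|\beta_j|,\qquad \theta=b\sqrt\nu . \]
We call $\beta$ {\it flat} if $|\beta_j|=b$ for all $j\in T$. All these quantities may depend on $n$. The abbreviation whp means with probability tending to one as $n\to\infty$. Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change.

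\subsection{Exhaustive and greedy GIC}
Let $H_J$ be the projection onto the columns of $X_J$ and $R_J=\|(I-H_J)y\|^2$. For a penalty $r\geq0$ put ${\rm GIC}(J)=R_J+r|J|$.
\begin{itemize}
\item The exhaustive selector $\hat T_E(r)$ minimizes GIC over all $J\subseteq F$.
\item The greedy selector $\hat T_{OS}(r)$ fits $F$ by LS and lists the predictors $j_1,\dots,j_p$ by decreasing moduli of their $t$ statistics. It then minimizes GIC over $\emptyset,\{j_1\},\{j_1,j_2\},\dots,F$.
\end{itemize}
Ties may be resolved arbitrarily. The ordering is {\it correct} if $T=\{j_1,\dots,j_t\}$.

\section{Separation of the true model}

Let $Z$ be an $n\times\ell$ matrix of full column rank and $W=Z^\top Z$. For $\eta\in\R^\ell$ and $\emptyset\neq D\subseteq\{1,\dots,\ell\}$ define
\[ \|\eta\|_D^2=\min\{\|Zu\|^2:\ u_D=\eta_D\}=\eta_D^\top\big((W^{-1})_{DD}\big)^{-1}\eta_D . \]
Thus $\|\eta\|_D$ is the distance of $Z\eta$ from the span of the columns outside $D$. It is a seminorm in $\eta$ and is nondecreasing in $D$. It should be distinguished from the Euclidean norm $\|\eta_D\|$. If $\eta\sim N(0,W^{-1})$, then $\|\eta\|_D^2\sim\chi^2_{|D|}$.

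Suppose that $Z=X_J$ with $J\supseteq T$. For the LS estimator $\eta$ in model $J$ we have $\|\eta\|_D^2=R_{J\setminus D}-R_J$. Moreover, $\|\beta\|_D^2=\delta(T\parallel J\setminus D)$, where $\delta(T\parallel J)=\|(I-H_J)X\beta\|^2$ is the scaled Kullback--Leibler divergence used by \citet{PM13}.

\subsection{Deleting an arbitrary set of predictors}
The following lemma collects textbook facts on Wishart matrices \citep[Chapter 3]{Muirhead82}. What matters for us is that $D$ may be random.

\begin{Lemma}\label{LemW}
Let $Z$ have independent $N(0,1)$ entries and $f=n-\ell\geq0$. Given $W$, let $v\sim N(0,W^{-1})$.

(i) On an extension of the probability space, $v=\xi/\sqrt S$ with independent $\xi\sim N(0,I_\ell)$ and $S\sim\chi^2_{f+1}$. Given $(\xi,S)$, the matrix $W$ is Wishart with $n+1$ degrees of freedom and scale matrix $(I+vv^\top)^{-1}$.

(ii) Let $D$ and $\eta$ be functions of $(\xi,S)$ and of variables independent of $(W,\xi,S)$. Then
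\[ \|\eta\|_D^2=Q\min_{s\in\R}\big\{\|\eta_D-sv_D\|^2+s^2\big\}\geq \frac{Q\,\|\eta_D\|^2}{1+\|v_D\|^2}, \]
where $Q\sim\chi^2_{f+1+|D|}$ conditionally on $(\xi,S)$ and on those variables.
\end{Lemma}

\begin{Proposition}\label{PropSep}
Let $Z$ have independent $N(0,1)$ entries, let $f=n-\ell\geq1$ and let $\eta$ be deterministic.

(i) With probability at least $1-Ce^{-2f}$, for all nonempty $D$,
\[ \|\eta\|_D^2\geq c\,\frac{(|D|+\sqrt{nf})^3}{n^2}\,\|\eta_D\|^2 . \]

(ii) Let $\bar b>0$, $w\in(0,1]$, and let $|\eta_j|\leq\bar b$ for all $j$ in a set $I\subseteq\{1,\dots,\ell-1\}$. If $f\to\infty$ and $w|I|\to\infty$, then whp there is $D\subseteq I$ such that
\[ w|I|/20\leq|D|\leq w|I|\qquad{\rm and}\qquad \|\eta\|_D^2\leq2\bar b^2\big(f^2+(f+|D|)\,|D|\,w^2\big). \]
\end{Proposition}

Take $Z=X_T$, a flat $\beta$, $t\geq n/2$, $\nu\to\infty$ and $w=\sqrt{\nu/n}$. Then whp the separation index of \citet{ShenEtAl13}, in the form used by \citet{PokarowskiEtAl22}, satisfies
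\begin{equation}\label{index}
\min_{\emptyset\neq D\subseteq T}\frac{\delta(T\parallel T\setminus D)}{|D|}\asymp\theta^2\sqrt{\nu/n}.
\end{equation}
Deleting a single predictor costs about $\theta^2$. When $\nu\ll n$ it is therefore much cheaper, per predictor, to delete a well-chosen set of about $\sqrt{n\nu}$ of them. The proof finds this set by regressing one column on the others and collecting the indices at which the regression coefficients happen to be almost proportional to $\beta$.

\subsection{Deleting the last predictors of the ordering}
OS can delete only a final segment of its ordering. We shall see that for flat $\beta$ the smallest cost per predictor of deleting a long final segment is $\theta^2/M(t/\nu)$. Here, with $U\sim N(0,1)$ and $\pi_q=P(U>q)$,
\[ \frac1{M(\lambda)}=\inf_{q\in\R,\ s\geq0}\psi_\lambda(q,s),\qquad
\psi_\lambda(q,s)=\frac{1+\lambda\pi_q}{\lambda\pi_q}\Big(\lambda\,\E\big[(1-sU)^2;\,U>q\big]+s^2\Big). \]

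\begin{Proposition}\label{PropM}
The function $M$ is continuous on $(0,\infty)$ and $1\leq M(\lambda)\leq1+2\log(1+\lambda)$. Moreover, $M(\lambda)/(2\log\lambda)\to1$ as $\lambda\to\infty$.
\end{Proposition}

Hence $M(t/\nu)\leq L\leq CM(t/\nu)$, and $M(t/\nu)/L\to1$ if $t/n\to0$ or $t/n\to1$. The loss of $\sqrt{n/\nu}$ in (\ref{index}) is thus replaced by a logarithm.

\section{Consistency thresholds for greedy and exhaustive GIC}

\subsection{Thresholds for OS}
For OS we use the growth conditions
\begin{equation}\label{growth}
k\to\infty,\qquad m\geq\log^6n,\qquad \nu\geq n^\alpha\ \ \mbox{for some fixed }\alpha>1/3 .
\end{equation}

\begin{Theorem}\label{ThOS}
Assume (\ref{growth}), $r\to\infty$ and $r=n^{o(1)}$. Fix $a\in(0,1)$ and consider the conditions
\begin{align}
\rho\theta&\geq(1+a)\big(\sqrt{2\log t}+\sqrt{2\log k}\big),\tag{C1}\\
r&\geq(1+a)\,2\rho^2\log k,\tag{C2}\\
\theta&\geq(1+a)\big(\sqrt r+\rho\sqrt{2\log t}\big),\tag{C3}\\
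\theta^2&\geq(1+a)\,r\,M(t/\nu).\tag{C4}
\end{align}

(i) If $\beta$ is flat and (C1)--(C4) hold, then $\hat T_{OS}(r)=T$ whp. The same is true for arbitrary $\beta$ if $M(t/\nu)$ is replaced by $L$ in (C4).

(ii) Call a condition reversed if it holds with ``$\leq(1-a)$'' in place of ``$\geq(1+a)$''. If $\beta$ is flat, then whp $\hat T_{OS}(r')\neq T$ simultaneously
\begin{itemize}
\item for all $r'\geq0$, if (C1) is reversed;
\item for all $r'\leq r$, if (C2) is reversed (here flatness is not needed);
\item for all $r'\geq r$, if (C3) or (C4) is reversed.
\end{itemize}
\end{Theorem}

Condition (C1) governs the ordering. It is the familiar exact recovery boundary for independent coordinates \citep[see][]{JiJin12}, with sample size $m$. Condition (C2) prevents overfitting, while (C3) and (C4) prevent deletion of short and of long final segments, respectively.

For comparison, Corollary 3 of \citet{PM13} requires here that $r>4\log p$ and that $\theta^2$ be at least of order $tr$. Theorem~\ref{ThOS} replaces the factor $t$ by $L$. By (\ref{index}), an argument based on the worst submodel could not reduce this factor below the order $\sqrt{n/\nu}$.

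Exhaustive search needs $r\geq(2-o(1))\log k$, as in the risk inflation criterion of \citet{FosterGeorge94}; see (\ref{overE}) below. The factor $\rho^2$ in (C2) arises because OS picks a spurious predictor by its statistic in the full model, but judges it by its contribution to a model near $T$. The correlation between these two statistics is only about $\rho$.

\begin{Corollary}\label{CorBIC}
Let $t=o(n)$, $p/n\to\gamma_0\in(0,1)$ and $r=\log n$. Then $\hat T_E(r)\neq T$ whp for every $\beta$. If $\gamma_0<1/2$, the same holds for $\hat T_{OS}(r)$. If $\gamma_0>1/2$ and (C1) holds, then $\hat T_{OS}(r)=T$ whp.
\end{Corollary}

Thus, for a strong enough signal, adding pure noise predictors can make greedy BIC consistent.

\subsection{Thresholds for exhaustive search}
Define
\[ \Lambda=\frac{(k+\sqrt{nm})^3}{n^2}. \]

\begin{Theorem}\label{ThE}
Assume only that $k\to\infty$ and $m\to\infty$.

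(i) If $100\log p\leq r\leq c\Lambda b^2$, then $\hat T_E(r)=T$ whp.

(ii) If $\Lambda\beta_j^2\leq c\log k$ for at least half of the indices $j\in T$, then whp there is no $r\geq0$ for which $T$ minimizes GIC over all subsets of $F$.
\end{Theorem}

Part (ii) covers penalties chosen from the data. It also covers all criteria of the form $n\log R_J+z|J|$ with $z\geq0$. Indeed, since $\log x\leq x-1$, if $T$ minimizes such a criterion then it minimizes GIC with $r=zR_T/n$.

\subsection{Comparison}
Put
\[ b_{OS}^2=\frac{(1+\rho^4L)\log p}{m},\qquad b_E^2=\frac{n^2\log p}{(k+\sqrt{nm})^3}. \]

\begin{Corollary}\label{CorComp}
Assume (\ref{growth}), that $\beta$ is flat and that $k\geq p^{c_0}$ for a fixed $c_0>0$. The following holds with $c$ and $C$ depending only on $c_0$.

(i) If $b\geq Cb_{OS}$, then OS is consistent for a suitable deterministic penalty. If $b\leq cb_{OS}$, then whp OS selects $T$ for no penalty. The same statements hold for exhaustive search with $b_E$ in place of $b_{OS}$.

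(ii) We have $b_{OS}/b_E\to0$ if and only if $m=o(n)$ and $k^3=o(n^2m)$. We have $b_E/b_{OS}\to0$ if and only if $n^2m=o(k^3)$.
\end{Corollary}

For $m=k=\lceil\sqrt n\,\rceil$ we get $b_{OS}^2\asymp n^{-1/2}\log^2n$ and $b_E^2\asymp n^{-1/4}\log n$. This is the setting of the example in the Introduction, where (C1)--(C4) hold with $r=\log n$. For $m=k=\lceil\epsilon n\rceil$ with a fixed small $\epsilon$, the ratio $b_E^2/b_{OS}^2$ is of order $\epsilon^{-1/2}/\log(1/\epsilon)$. So the separation occurs even when all dimensions are proportional. The ratio never exceeds $\sqrt{n/m}$. This order is attained for $m=\lceil\log^6n\rceil$ and $k=\lceil\sqrt n\,\rceil$, where it equals $\sqrt n/\log^3n$.

\section{Concluding remarks}
Restricting GIC to the chain of $t$ statistics lowers the minimal penalty by the factor $(n-p)/(n-t)$. It also excludes models which fit well only because of accidental near-dependencies among many columns. The price is that the ordering uses only $n-p$ degrees of freedom. Corollary~\ref{CorComp} shows that, for $p/n\to1$, the benefit outweighs the price exactly when the number of spurious predictors is of smaller order than $n^{2/3}(n-p)^{1/3}$.

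The constants in Theorem~\ref{ThE} are not sharp, and we have not optimized the growth conditions (\ref{growth}). The results concern Gaussian designs and penalties linear in the model size; best subset selection with a known size is a different procedure. Nor do we claim that GIC is the best way to cut the chain. Lemma~\ref{LemOrd} below shows that thresholding the standardized coefficients is consistent under (C1) alone.

\appendix
\section*{Appendix A.}

We use the standard bounds
\begin{equation}\label{chi}
P(\chi_d^2\leq x)\leq(ex/d)^{d/2},\quad P(\chi^2_d\geq x)\leq2^{d/2}e^{-x/4},\quad P(|\chi_d-\sqrt d|\geq1+x)\leq2e^{-x^2/2}.
\end{equation}
By the second, $\max_iQ_i/i=O_P(1)$ for arbitrarily dependent $Q_i\sim\chi_i^2$. We also use the fact that, for fixed $i$, the $i$th largest of $t\geq i$ independent standard normal variables is $\sqrt{2\log t}+O_P(1)$, uniformly in $t$.

\subsection*{A.1 Proofs for Section 3.}

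\noindent{\bf Proof of Lemma \ref{LemW}.}
The joint density of $(W,v)$ is proportional to
\[ (\det W)^{(n-\ell)/2}\exp\{-{\rm tr}(W(I+vv^\top))/2\}. \]
This identifies the conditional law of $W$. It also shows that $v$ has density proportional to $(1+\|v\|^2)^{-(n+1)/2}$, which is the density of $\xi/\sqrt S$. Generating $(\xi,S)$ from $v$ with independent randomness gives (i).

By the Schur complement theorem for Wishart matrices \citep[Theorem 3.2.10]{Muirhead82}, the matrix $((W^{-1})_{DD})^{-1}$ is conditionally Wishart with $f+1+|D|$ degrees of freedom and scale $(I+v_Dv_D^\top)^{-1}$. So $\|\eta\|_D^2=Q\,\eta_D^\top(I+v_Dv_D^\top)^{-1}\eta_D$. The quadratic form equals $\|\eta_D\|^2-(\eta_D^\top v_D)^2/(1+\|v_D\|^2)$, and (ii) follows. \hfill$\blacksquare$

\medskip\noindent{\bf Proof of Proposition \ref{PropSep}.}
(i) The bound of \citet{ChenDongarra05}, in the form of \citet[Proposition A.3]{HalkoEtAl11}, gives
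\[ P(\lambda_{\min}(W)\leq x)\leq\big(e\sqrt{nx}/(f+1)\big)^{f+1}. \]
For $\ell=1$ this follows from (\ref{chi}). Put $d_0=\sqrt{nf}\in[f,n]$. Outside an event of probability $e^{-2f}$,
\begin{equation}\label{lmin}
\lambda_{\min}(W)\geq e^{-6}f^2/n=e^{-6}d_0^4/n^3 .
\end{equation}

Fix $D$ of size $d$ with $\eta_D\neq0$. Regress the standard Gaussian vector $Z_D\eta_D/\|\eta_D\|$ on the remaining columns. The residual sum of squares is $Q_D=\|\eta\|_D^2/\|\eta_D\|^2\sim\chi^2_{f+d}$. It is independent of the coefficient vector $v$, and
\[ Q_D\geq\lambda_{\min}(W)(1+\|v\|^2). \]
By Lemma~\ref{LemW}, $1/(1+\|v\|^2)=S/(S+\|\xi\|^2)$ with $S\sim\chi^2_{f+d+1}$ and $S+\|\xi\|^2\sim\chi^2_{n+1}$. For $d=\ell$ the vectors $v$ and $\xi$ are empty.

Let $x_d=c\max(d,d_0)^3/n^2$. It suffices to exclude $Q_D\leq x_d$ for all $D$. By (\ref{chi}),
\begin{equation}\label{first}
\binom\ell dP(Q_D\leq x_d)\leq\Big(\frac{e\,c^{1/3}\max(d,d_0)}{d}\Big)^{3d/2}.
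\end{equation}
For small $c$ this is at most $e^{-2d}$ if $d>d_0$, so these sizes contribute at most $Ce^{-2f}$.

If $d\leq d_0$, then (\ref{first}) is at most $\exp(3c^{1/3}d_0/2)\leq e^{d_0}$. Under (\ref{lmin}), the inequality $Q_D\leq x_d$ forces
\[ \frac{S}{S+\|\xi\|^2}\geq \frac{e^{-6}d_0}{cn}. \]
This event depends only on $v$. It implies $S+\|\xi\|^2\leq e^{-9}n$ or $S\geq e^{-15}d_0/c$. As $f+d+1\leq3d_0$, its probability is at most $2e^{-4d_0}$ for small $c$, by (\ref{chi}). By independence, the sizes $d\leq d_0$ contribute at most $2d_0e^{-3d_0}\leq2e^{-2f}$.

(ii) Let $Z'$ consist of the first $\ell-1$ columns, and regress the last column on $Z'$. The coefficient vector is $v=\xi/\sqrt S$ with $S\sim\chi^2_{f+2}$, and the residual sum of squares is $Q_0\sim\chi^2_{f+1}$. Put $s=\bar b\sqrt S$ and
\[ D=\{j\in I:\ |\xi_j-\eta_j/\bar b|\leq w\}. \]
Indices of $I$ belong to $D$ independently, with probabilities in $[w/10,4w/5]$. Hence the bounds on $|D|$ hold whp. On $D$ we have $|\eta_j-sv_j|\leq\bar bw$.

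If $u'\in\R^{\ell-1}$ and $u'_D=\eta_D-sv_D$, then $u=(sv+u',-s)$ satisfies $u_D=\eta_D$ and $\|Zu\|^2=s^2Q_0+\|Z'u'\|^2$. Minimize over $u'$ and apply Lemma~\ref{LemW}(ii) to $Z'$. This yields
\[ \|\eta\|_D^2\leq\bar b^2SQ_0+Q\,\bar b^2w^2|D|, \]
where $Q$ is conditionally $\chi^2_{f+2+|D|}$. Concentration of $S$, $Q_0$ and $Q$ ends the proof. \hfill$\blacksquare$

\medskip\noindent{\bf Proof of Proposition \ref{PropM}.}
Let $\varphi$ be the standard normal density and $m_q=\E[U^2;U>q]$. The minimum of $\psi_\lambda(q,\cdot)$ over $\R$ is attained at $s=\lambda\varphi(q)/(1+\lambda m_q)>0$. By the Schwarz inequality, its value satisfies
\[ (1+\lambda\pi_q)\Big(1-\frac{\lambda\varphi(q)^2}{\pi_q(1+\lambda m_q)}\Big)\geq\frac{1+\lambda\pi_q}{1+\lambda m_q}. \]
The left side tends to $1$ as $q\to\infty$, so $M\geq1$. Write $L=1+2\log(1+\lambda)$, which agrees with Section 2 when $\lambda=t/\nu$. Since $P(U^2>x)\leq e^{-x/2}$,
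\begin{equation}\label{tailL}
\lambda\,\E(U^2-L)_+\leq2\lambda e^{-L/2}\leq2\lambda/(1+\lambda)\leq L-1 .
\end{equation}
Hence $1+\lambda m_q\leq L(1+\lambda\pi_q)$, and $M\leq L$.

Multiplying $\lambda$ by $x\geq1$ changes $\psi_\lambda$ by a factor in $[1/x,x]$, which gives continuity. Finally, let $\lambda\to\infty$ and choose
\begin{equation}\label{choice}
\lambda\pi_q=\sqrt{\log\lambda},\qquad s=1/q .
\end{equation}
Then $q^2\sim2\log\lambda$ and $\lambda\E[(1-sU)^2;U>q]\leq2\lambda\pi_q/q^4=o(s^2)$. Thus $\psi_\lambda(q,s)\sim1/(2\log\lambda)$. \hfill$\blacksquare$

\subsection*{A.2 Proofs for Section 4.1.}

Throughout this subsection (\ref{growth}) is assumed, $W=X_T^\top X_T$, and $\|\cdot\|_D$ refers to $Z=X_T$. We first represent the LS estimator $\hat\beta$ of the full model.

Let $X'$ and $\varepsilon'$ be the coordinates of $(I-H_T)X_K$ and $(I-H_T)\varepsilon$ in an orthonormal basis of the range of $I-H_T$, chosen as a function of $X_T$. They are standard Gaussian with $\nu$ rows, and are independent of $(X_T,X_T^\top X_K,X_T^\top\varepsilon)$. The vector $e=\hat\beta_K$ is the coefficient vector in the regression of $\varepsilon'$ on $X'$. The normal equations give
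\[ \hat\beta_T=\beta_T+e_0+\|e\|e_1,\qquad e_0=W^{-1}X_T^\top\varepsilon,\qquad e_1=-W^{-1}X_T^\top X_Ke/\|e\| . \]
Given $(X_T,X',\varepsilon')$, the vectors $e_0$ and $e_1$ are independent $N(0,W^{-1})$. Put
\[ \hat\rho=(1+\|e\|^2)^{-1/2},\quad \bar\rho=(1-\hat\rho^2)^{1/2},\quad g=\hat\rho e_0+\bar\rho e_1,\quad h=\bar\rho e_0-\hat\rho e_1 . \]
Then $(W,g,h)$ is independent of $(X',\varepsilon')$, and given $W$ the vectors $g$ and $h$ are independent $N(0,W^{-1})$. Moreover, $\hat\beta_T=\beta_T+g/\hat\rho$ and
\begin{equation}\label{Delta}
\Delta(D):=R_{T\setminus D}-R_T=\|\beta_T+e_0\|_D^2=\|\beta_T+\hat\rho g+\bar\rho h\|_D^2 .
\end{equation}

By Lemma~\ref{LemW}, $g=\xi/\sqrt S$ and $e=\zeta/\sqrt{S'}$. Here $\xi\sim N(0,I_t)$, $\zeta\sim N(0,I_k)$, $S\sim\chi^2_{\nu+1}$ and $S'\sim\chi^2_{m+1}$ are independent. Therefore $\hat\rho=(1+o_P(1))\rho$. The variable $\omega=\hat\rho\sqrt S=(1+o_P(1))\sqrt m$ is independent of $\xi$, and
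\begin{equation}\label{rep}
\omega\hat\beta_j=\omega\beta_j+\xi_j\quad(j\in T),\qquad \omega\hat\beta_j=(1+o_P(1))\zeta_j\quad(j\in K),
\end{equation}
with the same $o_P(1)$ for all $j\in K$.

The modulus of the $j$th $t$ statistic is a common multiple of $|\hat\beta_j|w_j$, where $w_j^2=\|(I-H_{F\setminus\{j\}})x_j\|^2\sim\chi^2_{m+1}$. By (\ref{chi}), whp
\begin{equation}\label{weights}
\max_jw_j/\min_jw_j\leq1+\kappa,\qquad \kappa=5\sqrt{\log n/m}\leq5\log^{-5/2}n .
\end{equation}

Let $A_j$ be the first $j$ spurious predictors in the ordering and $D_d$ the last $d$ true ones. Put $G(A)=R_T-R_{T\cup A}$. OS can select $T$ only if the ordering is correct. In that case it does select $T$ if
\begin{equation}\label{crit}
G(A_j)<rj\quad(1\leq j\leq k)\qquad{\rm and}\qquad\Delta(D_d)>rd\quad(1\leq d\leq t),
\end{equation}
and it does not if one of these inequalities is strictly reversed. Changing signs of columns, we assume that $\beta_j>0$ on $T$.

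\begin{Lemma}\label{LemOrd}
(i) Under (C1), whp
\[ \min_{j\in T}\omega\hat\beta_j\geq(1+a/2)\sqrt{2\log k},\qquad \max_{j\in K}\omega|\hat\beta_j|\leq(1+a/4)\sqrt{2\log k}, \]
and the ordering is correct.

(ii) Let $\beta$ be flat. Then whp either the ordering is incorrect or $\hat\beta_j>0$ for all $j\in T$. If (C1) is reversed, the ordering is incorrect whp.
\end{Lemma}

\noindent{\bf Proof.}
Let $u=\omega b=(1+o_P(1))\rho\theta$. Part (i) follows from (\ref{rep}), (\ref{weights}) and $k\to\infty$.

For (ii), put $u'=\min(u,\sqrt{2\log t})$. An interval centered at $-u'$ has normal probability at least that of the interval of the same length centered at $-\sqrt{2\log t}$. For a large fixed length, the latter contains $\min_j\xi_j$ with probability close to one. Conditioning on $u$, we conclude that $\min_j|\xi_j+u'|=O_P(1)$. Hence
\[ \min_{j\in T}|u+\xi_j|\leq(u-\sqrt{2\log t})_++O_P(1). \]
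By (\ref{rep}) and (\ref{weights}), a correct ordering therefore requires $u\geq\sqrt{2\log t}+(1-o_P(1))\sqrt{2\log k}$. Whp this inequality implies $\min_j(u+\xi_j)>0$, and whp it fails if (C1) is reversed. \hfill$\blacksquare$

\begin{Lemma}\label{LemOver}
Let $r\to\infty$. Under (C2), whp $G(A_j)<rj$ for all $j$. If (C2) is reversed, then $G(A_1)>r$ whp.
\end{Lemma}

\noindent{\bf Proof.}
Let $A'_i$ index the $i$ largest values $z_1>\dots>z_i$ among the $|\zeta_j|$. The quantity $G(A)$ is the squared norm of the projection of $X'e$ onto the columns of $X'_A$. It depends only on $e$ and $X'^\top X'$. By Lemma~\ref{LemW}, given $(\zeta,S')$ we may replace $X'$ by a matrix $Y$ with $\nu+1$ independent $N(0,I-\hat\rho^2ee^\top)$ rows.

The entries of $Ye$ have variance $\hat\rho^2\|e\|^2\leq1$. The part of this variance explained by the population regression on $Y_A$ is
\[ v_A=\hat\rho^4e_A^\top(I-\hat\rho^2e_Ae_A^\top)^{-1}e_A=\frac{\hat\rho^2\|\zeta_A\|^2}{S'+\|\zeta_{K\setminus A}\|^2}. \]
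The explained part of $Ye$ lies in the span of $Y_A$ and has squared norm distributed as $v_A\chi^2_{\nu+1}$. The remainder is independent of $Y_A$, so the squared norm of its projection is stochastically at most $\chi^2_{|A|}$.

For $i\leq\max(1,6k/r)=o(k)$ we have $\|\zeta_{A'_i}\|^2=o_P(k)$, so the denominator of $v_{A'_i}$ is $(1+o_P(1))\nu$. By (\ref{chi}), uniformly in these $i$,
\begin{equation}\label{gain}
\sqrt{G(A'_i)}=(1+o_P(1))\rho\|\zeta_{A'_i}\|+O_P(\sqrt i).
\end{equation}

Fix $\gamma\in(0,1)$ and let $i(j)=\lfloor(1+\gamma)j\rfloor$. We claim that whp $A_j\subseteq A'_{i(j)}$ whenever $i(j)<k$. Let $V(x)=-\log P(|U|>x)$. By R\'enyi's representation of exponential order statistics, jointly in $j$,
\[ V(z_j)-V(z_{i(j)+1})\ \stackrel{d}{=}\ \sum_{l=j}^{i(j)}E_l/l, \]
where the $E_l$ are independent standard exponential variables. By the strong law, the infimum of these sums over all $j\geq1$ is almost surely positive, and its law does not depend on $n$. On the other hand, $V'(x)\leq1+x$. So $z_j\leq(1+\kappa)z_{i(j)+1}$ would make the left side at most $\kappa z_1(1+z_1)=o_P(1)$. Thus whp $z_j>(1+\kappa)z_{i(j)+1}$ for all such $j$, and (\ref{weights}) gives the claim. In particular, $A_1=A'_1$ whp.

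For $j<3k/r$, the claim and (\ref{gain}) give
\[ G(A_j)\leq(1+\gamma)j\big((1+o_P(1))\rho\sqrt{2\log k}+O_P(1)\big)^2 . \]
Under (C2) and for small $\gamma$, whp this is less than $rj$ for all these $j$. For $j\geq3k/r$ we use $G(A_j)\leq G(K)\leq2k$, which holds whp since $G(K)\sim\chi_k^2$. The converse follows from (\ref{gain}) with $i=1$. \hfill$\blacksquare$

\medskip
Let $D'_i$ index the $i$ smallest values of $|\hat\beta_j|$, $j\in T$. Put $x_0=\log^{-2}n$ and call $d$ {\it light} if $\max_{j\in D_d}|\hat\beta_j|\leq x_0$.

\begin{Lemma}\label{LemSand}
Fix $\gamma>0$. Whp, for every light $d$ there are $d^-\leq d\leq d^+$ such that $D'_{d^-}\subseteq D_d\subseteq D'_{d^+}$. Moreover, $d^+\leq(1+\gamma)d^-+O_P(1)$ uniformly in $d$.
\end{Lemma}

\noindent{\bf Proof.}
Let $N(x)=|\{j\in T:|\hat\beta_j|\leq x\}|$ and $\tilde x=x/(1+2\kappa)$. For $x=\max_{j\in D_d}|\hat\beta_j|$, (\ref{weights}) gives the inclusions with $d^+=N(x)$ and $d^-=N(\tilde x)$.

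Condition on $\omega$, which we may assume to be at most $2\sqrt m$. Then $N(x)$ is a sum of independent indicators with mean
\[ \mu(x)=\sum_{j\in T}(1+2\kappa)\int_{|u|\leq\omega\tilde x}\varphi\big((1+2\kappa)u-\omega\beta_j\big)\,du . \]
For $x\leq x_0$, the shift $2\kappa u$ in the argument is $O(\log^{-3/2}n)$. Where the argument has modulus at most $2\sqrt{\log n}$, removing this shift changes $\varphi$ by a factor $1+o(1)$. The rest of each summand is at most $n^{-2}$. Hence $\mu(x)\leq(1+o(1))\mu(\tilde x)+1$ uniformly in $x\leq x_0$.

For fixed $s\in(0,1)$, Chernoff's bound gives
\[ P\big(|N(x)-\mu(x)|>2s\mu(x)+z\big)\leq2\exp(-s^2\mu(x)-sz). \]
Sum this over the points at which $\mu$ is an integer and use monotonicity. We get $\sup_x\{|N(x)-\mu(x)|-2s\mu(x)\}=O_P(1)$. A small enough $s$ proves the lemma. \hfill$\blacksquare$

\medskip\noindent{\bf Proof of Theorem \ref{ThOS}.}
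Fix $\gamma>0$, small in terms of $a$. Passing to subsequences, assume that $\lambda=t/\nu\to\lambda_0\in[0,\infty]$. Put $\eta=\beta_T+\hat\rho g$ and $\Gamma(D)=\|\eta\|_D$.

The sets $D'_i$ and the vector $\eta$ are functions of $(\xi,S,\hat\rho)$. Given these variables and $W$, we have $\|h\|^2_{D'_i}\sim\chi_i^2$. By (\ref{Delta}) and Lemma~\ref{LemSand}, uniformly in light $d$,
\begin{equation}\label{noise}
\big|\sqrt{\Delta(D_d)}-\Gamma(D_d)\big|\leq\|h\|_{D'_{d^+}}=O_P(\sqrt d).
\end{equation}

Let $\cal D$ consist of the sets $D'_1,\dots,D'_t$ and of all nonempty subsets of $T$ of size at most $\log n$. Then $\log|{\cal D}|=o(\nu)$. Lemma~\ref{LemW}(ii) and (\ref{chi}) give, uniformly in $D\in\cal D$ and with $d=|D|$,
\begin{equation}\label{Gam}
\Gamma(D)^2=(1+o_P(1))(\nu+d)\min_s\{\|\eta_D-sg_D\|^2+s^2\}
\end{equation}
and
\begin{equation}\label{GamLow}
\frac{\Gamma(D)^2}{d}\geq(1-o_P(1))\frac{\nu+d}{\nu+\|\xi_D\|^2}\Big(\theta-(1+o_P(1))\frac{\rho\|\xi_D\|}{\sqrt d}\Big)_+^2 .
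\end{equation}
For flat $\beta$, substitute $\hat\rho-sb\sqrt S$ for $s$ in (\ref{Gam}). With $s_0=\hat\rho/(b\sqrt S)=O_P(1/\theta)$ this gives
\begin{equation}\label{GamFlat}
\frac{\Gamma(D)^2}{d}=(1+o_P(1))\,\theta^2\,\frac{\nu+d}{d}\min_s\Big\{\frac1\nu\sum_{j\in D}(1+s\xi_j)^2+(s-s_0)^2\Big\}.
\end{equation}

\medskip
Proof of (i). By Lemmas \ref{LemOrd} and \ref{LemOver}, only the second part of (\ref{crit}) remains. We first show that whp
\begin{equation}\label{goal}
\Gamma(D)^2\geq(1+3a/4)\,r|D|\qquad\mbox{for all }D\in{\cal D}.
\end{equation}
For sets with $\|\xi_D\|^2\leq\gamma\nu$ this follows from (\ref{GamLow}), (C3), $r\to\infty$ and the bound $\|\xi_D\|/\sqrt d\leq\sqrt{2\log t}+O_P(1)$.

Now consider sets with $\|\xi_D\|^2>\gamma\nu$. Let $\Sigma(x)=\sum_{j\in T}(\xi_j^2-x)_+$, so that $\|\xi_D\|^2\leq xd+\Sigma(x)$. For $x\geq L$, the mean of $\Sigma(x)$ is at most $2te^{-x/2}\leq2\nu e^{-(x-L)/2}$, and its variance is at most $8te^{-x/2}\leq8\nu$. Hence, for a constant $L_0=L_0(\gamma)$, whp $\Sigma(L+L_0)\leq\gamma\nu/2$. Also $\Sigma(L)\leq(L-1)\nu+o_P(\nu)$ by (\ref{tailL}). For all the sets under consideration we get
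\begin{equation}\label{long}
\|\xi_D\|^2\leq2(L+L_0)d,\qquad \nu+\|\xi_D\|^2\leq(1+o_P(1))L(\nu+d).
\end{equation}
Suppose that (C4) holds with $L$. Then $L+L_0=o(\theta^2)$, and (\ref{GamLow}) yields $\Gamma(D)^2/d\geq(1-o_P(1))\theta^2/L$. This proves (\ref{goal}). By Proposition~\ref{PropM}, it also settles the flat case when $\lambda_0\in\{0,\infty\}$.

Let $\beta$ be flat and $0<\lambda_0<\infty$. By (\ref{long}), $d/t$ is bounded away from zero, so $D=D'_d$. By Lemma~\ref{LemOrd}(i), this set indexes the $d$ smallest $\xi_j$. The empirical law of the $\xi_j$ converges in probability to $N(0,1)$ in the quadratic Wasserstein distance. Therefore, with $\pi_q=d/t$ and uniformly in $d$,
\[ t^{-1}\sum_{j\in D}\xi_j=-\varphi(q)+o_P(1),\qquad t^{-1}\sum_{j\in D}\xi_j^2=m_q+o_P(1). \]
As $s_0=o_P(1)$, (\ref{GamFlat}) gives $\Gamma(D)^2/d\geq\theta^2(1/M(\lambda)-o_P(1))$. So (\ref{goal}) follows from (C4) in this case too.

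By Lemma~\ref{LemSand}, whp for every light $d$ the set $D_d$ contains a member of $\cal D$ of size at least $(1-2\gamma)d$. Indeed, take $D_d$ itself if $d\leq\log n$, and $D'_{d^-}$ otherwise. Monotonicity, (\ref{noise}), (\ref{goal}) and $r\to\infty$ show that whp
\[ \Delta(D_d)\geq(1+a/2)\,rd\qquad\mbox{for all light }d . \]

Let $d_1$ be the largest light index, or $0$ if there is none, and let $d>d_1$. If $d\leq(1+a/4)d_1$, then $\Delta(D_d)\geq\Delta(D_{d_1})>rd$. Otherwise $|D_d\setminus D_{d_1}|\geq ad/5$. On this set $|\hat\beta_j|\geq x_0/(1+\kappa)$ by (\ref{weights}), and hence whp $|\beta_j|\geq x_0/2$ by (\ref{rep}) and (\ref{growth}). Proposition~\ref{PropSep}(i) then gives, whp for all such $d$,
\[ \|\beta_T\|_{D_d}^2\geq c\,a\,n^{(3\alpha-1)/2}x_0^2\,d . \]
By (\ref{chi}) and a union bound, whp $\|e_0\|_D^2\leq10|D|\log n$ for all $D\subseteq T$. Since $\alpha>1/3$ and $r=n^{o(1)}$, (\ref{Delta}) yields $\Delta(D_d)>rd$.

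\medskip
Proof of (ii). Lemmas \ref{LemOrd} and \ref{LemOver} cover (C1) and (C2). If (C3) or (C4) is reversed, then $\theta=n^{o(1)}$, so whp every $d$ is light. By Lemma~\ref{LemOrd}(ii) we may restrict attention to the event that $\hat\beta_j>0$ on $T$. There $D'_i$ indexes the $i$ smallest $\xi_j$. It suffices to find $d$ with $\Delta(D_d)<rd$.

Let (C3) be reversed and write $D_1=\{j\}$. By Lemma~\ref{LemSand}, the rank of $\xi_j$ is $O_P(1)$, so $\xi_j=-\sqrt{2\log t}+O_P(1)$. The number $\eta_j$ lies between $\beta_j$ and $\hat\beta_j$, so it is positive. Moreover,
\[ \sqrt\nu\,\eta_j=\theta+(1+o_P(1))\rho\xi_j\leq(1-a)\sqrt r+O_P(1). \]
Taking $s=0$ in (\ref{Gam}) and using (\ref{noise}), we get $\Delta(D_1)<r$ whp.

Let (C4) be reversed. If $\lambda_0=0$, then $M(\lambda)\to1$, so (C3) is reversed with a smaller $a$. If $0<\lambda_0<\infty$, fix $q$ and $s\geq0$ with $\psi_{\lambda_0}(q,s)\leq(1+\gamma)/M(\lambda_0)$. If $\lambda_0=\infty$, choose $q$ and $s$ by (\ref{choice}). In both cases $\lambda\pi_q$ is bounded away from zero, and $\{j:\xi_j<-q\}=D'_i$ with $i=(1+o_P(1))t\pi_q\to\infty$.

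Insert this $s$ into (\ref{GamFlat}) and use $(s-s_0)^2\leq s^2+s_0^2$. The sum is controlled by the law of large numbers if $\lambda_0<\infty$. If $\lambda_0=\infty$, its contribution is $o_P(s^2)$ by Markov's inequality. We obtain
\[ \Gamma(D'_i)^2/i\leq(1+\gamma+o_P(1))\,\theta^2/M(\lambda)+O_P(1), \]
which is at most $(1-a/2)r$ whp. For $d=\lfloor i/(1+2\gamma)\rfloor$, Lemma~\ref{LemSand} gives $D_d\subseteq D'_i$ whp. For small $\gamma$, (\ref{noise}) now yields $\Delta(D_d)<rd$ whp. \hfill$\blacksquare$

\medskip\noindent{\bf Proof of Corollary \ref{CorBIC}.}
For $j\in K$ we have $G(\{j\})=(x_j'^\top\varepsilon')^2/\|x'_j\|^2$. Given $\varepsilon'$, the variables $x_j'^\top\varepsilon'/\|\varepsilon'\|$ are independent $N(0,1)$. As $k\leq\nu$, the squared norms $\|x'_j\|^2$ and $\|\varepsilon'\|^2$ are all $(1+o_P(1))\nu$, uniformly in $j$. Thus, whenever $k\to\infty$,
\begin{equation}\label{overE}
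\max_{j\in K}G(\{j\})=(2+o_P(1))\log k .
\end{equation}
Since $\log k\sim\log n$, exhaustive BIC fails whp. Next, $2\rho^2\log k\sim2(1-\gamma_0)\log n$. So for small $a$, (C2) holds if $\gamma_0>1/2$ and is reversed if $\gamma_0<1/2$. Finally $L\to1$, and (C1) implies (C3) and (C4) with $L$. Theorem~\ref{ThOS} completes the proof. \hfill$\blacksquare$

\subsection*{A.3 Proofs for Sections 4.2 and 4.3.}

\noindent{\bf Proof of Theorem \ref{ThE}.}
Put $d_*=k+\sqrt{nm}\geq\nu$, so that $\Lambda=d_*^3/n^2$.

Proof of (i). Write a competitor $J\neq T$ as $(T\setminus D)\cup A$, where $D\subseteq T$, $A\subseteq K$, $d=|D|$ and $l=|A|$. Given $X$, the variables $\|(H_{T\cup A}-H_T)\varepsilon\|^2$ and $\|(H_{T\cup A}-H_J)\varepsilon\|^2$ are $\chi^2_l$ and $\chi^2_d$. At most $p^u$ competitors have $d+l=u$. By (\ref{chi}), whp both variables are at most $10(d+l)\log p$ for all $J$. Comparing $J$ and $T$ with $T\cup A$, we get
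\begin{align*}
{\rm GIC}(J)-{\rm GIC}(T)&\geq\tfrac12\delta(T\parallel J)-20(d+l)\log p+r(l-d)\\
&\geq\tfrac12\delta(T\parallel J)+\tfrac15r(4l-6d).
\end{align*}
This is positive if $l\geq2d$. It remains to show that whp $\delta(T\parallel J)\geq c\Lambda b^2d$ whenever $l<2d$.

If $l>k/2$, then $d>k/4$. The bound then follows from Proposition~\ref{PropSep}(i) for $Z=X$, because $J\subseteq F\setminus D$.

If $l\leq k/2$, enlarge $A$ to a set $\tilde A\subseteq K$ of size $\lfloor k/2\rfloor$. Apply Proposition~\ref{PropSep}(i) to all the matrices $X_{T\cup\tilde A}$. For them $f\geq m+k/2$, so the total probability of failure is at most $C2^ke^{-2m-k}\to0$. As $\sqrt{nf}\geq\sqrt{n\nu/2}\geq d_*/3$, the bound follows again.

Proof of (ii). Denote the constant in the assumption by $c_1$. Put $\bar b^2=c_1\log k/\Lambda$ and $I=\{j\in T:|\beta_j|\leq\bar b\}$. By (\ref{overE}), whp $T$ is not a minimizer for any $r\leq\log k$. We exhibit a smaller model which beats $T$ for all $r>\log k$.

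If $d_*\geq n/160$, take any $j\in I$. Then
\[ R_{T\setminus\{j\}}-R_T\leq2\bar b^2\|x_j\|^2+O_P(1)\leq Cc_1\log k+O_P(1), \]
which is less than $\log k$ whp for small $c_1$.

If $d_*<n/160$, then $|I|\geq t/2\geq n/4$. Apply Proposition~\ref{PropSep}(ii) to $Z=X$, with a spurious predictor as the last column and $w=160d_*/n$. Since $m^2\leq d_*^4/n^2$, whp there is $D\subseteq T$ such that
\[ 2d_*\leq|D|\leq160d_*,\qquad \delta(T\parallel F\setminus D)\leq C\bar b^2d_*^4/n^2\leq Cc_1|D|\log k . \]
These properties involve only $X$, so $D$ can be chosen as a function of $X$. Then $\|(H_F-H_{F\setminus D})\varepsilon\|^2$ is conditionally $\chi^2_{|D|}$. For small $c_1$, whp
\[ R_{F\setminus D}-R_T\leq R_{F\setminus D}-R_F\leq(2Cc_1\log k+4)|D|<\tfrac12|D|\log k . \]
On the other hand, $t-|F\setminus D|=|D|-k\geq|D|/2$. Hence $F\setminus D$ has smaller GIC than $T$ for every $r>\log k$. \hfill$\blacksquare$

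\medskip\noindent{\bf Proof of Corollary \ref{CorComp}.}
(i) The statements on exhaustive search follow from Theorem~\ref{ThE}. For OS, note that $\rho^2\theta^2=mb^2$ and that $L\leq3\log p$ for large $n$.

Let $b\geq Cb_{OS}$. Take $a=1/2$ and $r=3\max(\rho^2\log k,\sqrt{\log k})$. Then (C1)--(C3) hold for large $C$. Moreover, either $\rho^2r=3\rho^4\log k$ or $\rho^2r\leq3$. In both cases $\rho^2rL\leq9(1+\rho^4L)\log p$, so (C4) holds too.

Let $b\leq cb_{OS}$, and split the sequence according to whether $\rho^4L\leq1$. If it is, (C1) is reversed for small $c$. If not, take $r=\rho^2\log k\geq\log k/\sqrt L\to\infty$. Then (C2) is reversed with $a=1/2$. Also $\theta^2\leq2c^2c_0^{-1}rL$, so (C4) is reversed for small $c$, by Proposition~\ref{PropM}. Theorem~\ref{ThOS}(ii) thus excludes all penalties.

(ii) Let $g_1=n^2m/k^3$ and $g_2=\sqrt{n/m}\geq1$. Then
\[ \frac{b_E^2}{b_{OS}^2}\asymp\min\Big\{g_1,\ g_2,\ \frac{g_1}{\rho^4L},\ \frac{g_2}{\rho^4L}\Big\}. \]
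The last two terms satisfy
\[ \frac{g_1}{\rho^4L}\geq\frac{(n/\nu)^2}{1+2\log(n/\nu)},\qquad \frac{g_2}{\rho^4L}\geq\frac{\sqrt{n/m}}{1+2\log(n/m)} . \]
So they are bounded away from zero, and the minimum tends to $0$ exactly when $g_1\to0$. If $g_1\to\infty$ and $g_2\to\infty$, then $n/m\to\infty$ and $n/\nu\to\infty$, so all four terms diverge. The converse is immediate. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem[Bai et~al.(2023)]{BaiEtAl23}
Z.~Bai, K.P. Choi, Y.~Fujikoshi, and J.~Hu.
KOO approach for scalable variable selection problem in large-dimensional regression. arXiv:2303.17230, 2023.

\bibitem[Chen and Dongarra(2005)]{ChenDongarra05}
Z.~Chen and J.J. Dongarra.
Condition numbers of Gaussian random matrices. \emph{SIAM Journal on Matrix Analysis and Applications}, 27:603--620, 2005.

\bibitem[Foster and George(1994)]{FosterGeorge94}
D.P. Foster and E.I. George.
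The risk inflation criterion for multiple regression. \emph{Annals of Statistics}, 22:1947--1975, 1994.

\bibitem[Guo et~al.(2020)]{GuoEtAl20}
Y.~Guo, Z.~Zhu, and J.~Fan.
Best subset selection is robust against design dependence. arXiv:2007.01478, 2020.

\bibitem[Halko et~al.(2011)]{HalkoEtAl11}
N.~Halko, P.G. Martinsson, and J.A. Tropp.
Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Review}, 53:217--288, 2011.

\bibitem[Ji and Jin(2012)]{JiJin12}
P.~Ji and J.~Jin.
UPS delivers optimal phase diagram in high-dimensional variable selection. \emph{Annals of Statistics}, 40:73--103, 2012.

\bibitem[Jin et~al.(2014)]{JinEtAl14}
J.~Jin, C.H. Zhang, and Q.~Zhang.
Optimality of graphlet screening in high dimensional variable selection. \emph{Journal of Machine Learning Research}, 15:2723--2772, 2014.

\bibitem[Kim et~al.(2012)]{KimEtAl12}
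Y.~Kim, S.~Kwon, and H.~Choi.
Consistent model selection criteria on high dimensions. \emph{Journal of Machine Learning Research}, 13:1037--1057, 2012.

\bibitem[Muirhead(1982)]{Muirhead82}
R.J. Muirhead.
\emph{Aspects of Multivariate Statistical Theory}. Wiley, New York, 1982.

\bibitem[Pokarowski and Mielniczuk(2013)]{PM13}
P.~Pokarowski and J.~Mielniczuk.
Combined $\ell_1$ and greedy $\ell_0$ penalized least squares for linear model selection. arXiv:1310.6062, 2013.

\bibitem[Pokarowski et~al.(2022)]{PokarowskiEtAl22}
P.~Pokarowski, W.~Rejchel, A.~So{\l}tys, M.~Frej, and J.~Mielniczuk.
Improving Lasso for model selection and prediction. \emph{Scandinavian Journal of Statistics}, 49:831--863, 2022. arXiv:1907.03025.

\bibitem[Rao and Wu(1989)]{RaoWu89}
C.R. Rao and Y.~Wu.
A strongly consistent procedure for model selection in a regression problem. \emph{Biometrika}, 76:369--374, 1989.

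\bibitem[Roy et~al.(2023)]{RoyEtAl23}
S.~Roy, A.~Tewari, and Z.~Zhu.
Understanding best subset selection: a tale of two c(omplex)ities. arXiv:2301.06259, 2023.

\bibitem[Shen et~al.(2013)]{ShenEtAl13}
X.~Shen, W.~Pan, Y.~Zhu, and H.~Zhou.
On constrained and regularized high-dimensional regression. \emph{Annals of the Institute of Statistical Mathematics}, 65:807--832, 2013.

\bibitem[Su et~al.(2017)]{SuEtAl17}
W.~Su, M.~Bogdan, and E.~Cand\`es.
False discoveries occur early on the Lasso path. \emph{Annals of Statistics}, 45:2133--2150, 2017.

\bibitem[Zhang and Zhang(2012)]{ZhangZhang12}
C.H. Zhang and T.~Zhang.
A general theory of concave regularization for high-dimensional sparse estimation problems. \emph{Statistical Science}, 27:576--593, 2012.

\bibitem[Zheng and Loh(1995)]{ZhengLoh95}
X.~Zheng and W.Y. Loh.
Consistent variable selection in linear models. \emph{Journal of the American Statistical Association}, 90:151--156, 1995.

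\end{thebibliography}
\end{document}
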